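# A Short Proof of the Gaussian Limit for IIR Filters Near the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murthy, Bamieh and Srikant showed that the normalized output of an autoregressive filter is within $O(1/\sqrt t)$ of a standard normal, in Wasserstein-1 distance, in the limit where the dominant pole reaches the unit circle. The input is centered and locally dependent, with bounded moments and variances bounded below. It must also be (i) independent, (ii) positively correlated, with a real positive dominant pole, or (iii) sufficiently weakly correlated. We give a short proof of this theorem. If the dominant poles have modulus $e^{-\alpha}$ and the others stay a fixed distance inside the unit circle, we obtain the bound $C\max\{\sqrt\alpha,1/\sqrt t\}$, with $C$ independent of $\alpha$ and $t$. One averaging argument replaces the asymptotic analysis of the impulse response, and it treats real, complex and repeated poles alike. Third moments suffice, and the only result quoted is the standard bound from Stein's equation.

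## I. INTRODUCTION

The stochastic describing function method analyzes a feedback loop made of a Linear Time-Invariant (LTI) system and a static nonlinearity by treating the signal that enters the nonlinearity as Gaussian [2, Chapter 7]. The justification is that a filter with long memory adds up many input samples, none of which dominates. Rosenblatt [3], Mallows [4] and Papoulis [5] studied versions of this principle for narrow-band filters and linear processes.

Murthy, Bamieh and Srikant [1, Theorem 1] quantified it in terms of the dominant pole. They consider an autoregressive filter whose input $\{u_i\}$ is centered and locally dependent, with bounded third and fourth moments and variances bounded below. As the dominant pole tends to the unit circle, they obtain the Wasserstein-1 rate $O(1/\sqrt t)$ in three cases:

- (i) independent inputs;
- (ii) positively correlated inputs, with a real positive dominant pole;
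- (iii) inputs with sufficiently small correlations.

Their proof, the only one we know of, quotes a normal approximation bound with a third-moment term and a fourth-moment term. It expands the impulse response $G_j$ into modes and bounds $|G_j|$ from above and below after a transient. Each term is then estimated separately for simple and for repeated poles.

In this paper, we prove the theorem without computing the size of the impulse response. As the dominant poles move, we keep the other poles away from the unit circle. Some such restriction is necessary in case (ii). In cases (i) and (iii), the limiting rate holds without it (Remark 2).

The key observation is that the dominant part of the response obeys a recurrence with bounded coefficients along every arithmetic progression. One large sample therefore forces many others, so the peak is small compared with the energy. A one-term Stein estimate turns this into the theorem. No partial fractions, transient times or subcases on the multiplicity appear. We also avoid the pointwise lower bound on $|G_j|$ in [1, (12)], which can fail for complex poles: with poles $\pm\mathrm i\rho$, every odd sample is zero.

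The ingredients have precedents. The Stein estimate is the argument of Barbour, Karoński and Ruciński [6], which we give in full. Bounding a peak by averaging a linear relation over its step is the method of Chen, Kane, Price and Song [7, Lemma 5.1] for Fourier-sparse signals; see [8] for related inequalities. The relation we average is the look-ahead identity for recursive filters [9]. The treatment of case (ii) is in the spirit of the Beveridge–Nelson decomposition [10]. Our contribution is to combine these into a short proof.

Section II fixes the model and proves the Stein estimate. Section III states the theorem, and Section IV proves it. Section V gives examples that explain the hypotheses, and Section VI concludes. The Appendix extends the result to filters with zeros that stay away from the dominant poles.

## II. MODEL AND PRELIMINARIES

As in [1], let $y_t=\sum_{k=1}^n a_ky_{t-k}+u_t$, with real coefficients and $y_t=0$ for $t\le0$. Writing $z$ for the unit delay, we have

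$$
y_t=\sum_{i=1}^tG_{t-i}u_i,\qquad G(z):=\sum_{j\ge0}G_jz^j=\prod_{k=1}^n\frac1{1-r_kz}. \tag{1}
$$

The poles $r_k$ are listed with multiplicity, and the first $p\ge1$ are the dominant ones. We assume that, for some $\alpha\ge0$ and $\delta\in(0,1]$,

$$
|r_k|=e^{-\alpha}\quad(k\le p),\qquad |r_k|\le1-\delta\quad(k>p). \tag{2}
$$

The real-valued input satisfies

$$
\mathbb E[u_i]=0,\qquad \mathbb E[u_i^2]\ge s_2>0,\qquad \mathbb E|u_i|^3\le s_3<\infty. \tag{3}
$$

It is also *locally dependent with degree $D$*. This means that there is a graph on the time indices with two properties:

- If no edge joins two disjoint index sets, the corresponding families of inputs are independent.
- The set $N_i$, consisting of $i$ and its neighbors, has at most $D$ elements.

For example, an ARMA model has $u_i=\sum_{j=0}^Mb_jw_{i-j}$ with independent $w_i$. Joining indices at distance at most $M$ gives $D=2M+1$.

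Since $2|xx'|\le x^2+x'^2$, any finitely supported real sequence $(x_i)$ satisfies

$$
\sum_i\sum_{j\in N_i\setminus\{i\}}|x_ix_j|\le(D-1)\sum_ix_i^2. \tag{4}
$$

Let $\sigma_t^2=\mathbb E[y_t^2]$ and $Z\sim\mathcal N(0,1)$.

> **Objective:** Bound the distance from $y_t/\sigma_t$ to $Z$ in terms of $\alpha$ and $t$.

We use the Wasserstein-1 distance $d_{\mathcal W}(W,Z)=\sup_h\mathbb E[h(W)-h(Z)]$, where $h$ ranges over 1-Lipschitz functions. If $\mathbb E[W^2]=1$, then

$$
d_{\mathcal W}(W,Z)\le\mathbb E|W|+\mathbb E|Z|\le2. \tag{5}
$$

The one result we quote is Stein's bound [11, Theorem 3.1]:

$$
d_{\mathcal W}(W,Z)\le\sup_\varphi\big|\mathbb E[W\varphi(W)-\varphi'(W)]\big|. \tag{6}
$$

Here $W$ is any integrable random variable, and $\varphi$ ranges over bounded functions whose derivative is bounded and 2-Lipschitz.

Fix $t\ge1$. For a power series $F(z)=\sum_jF_jz^j$, let $\|F\|_q$ denote the $\ell^q$ norm of its **first $t$ coefficients** $F_0,\dots,F_{t-1}$. Multiplication by $z$ does not increase this norm, so the triangle inequality gives

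$$
\|FH\|_q\le\|F\|_1\|H\|_q\qquad(1\le q\le\infty). \tag{7}
$$

**Proposition 1.** *If the input satisfies (3) and is locally dependent with degree $D$, and if $\sigma_t>0$, then*

$$
d_{\mathcal W}\Big(\frac{y_t}{\sigma_t},Z\Big)\le\frac{8D^2s_3\,\|G\|_\infty\|G\|_2^2}{\sigma_t^3}.
$$

*Proof.* Restrict all indices to $\{1,\dots,t\}$. Put $X_i=G_{t-i}u_i/\sigma_t$ and $\xi_i=\|X_i\|_{L^3}$, and let

$$
W=\sum_iX_i,\qquad Y_i=\sum_{k\in N_i}X_k,\qquad Y_{ij}=\sum_{k\in N_i\cup N_j}X_k .
$$

Take $\varphi$ as in (6). Since $X_i$ is centered and independent of $W-Y_i$,

$$
\mathbb E[X_i\varphi(W)]=\mathbb E\big[X_i\big(\varphi(W)-\varphi(W-Y_i)\big)\big]=\int_0^1\mathbb E[X_iY_i\varphi'(W-\theta Y_i)]\,d\theta .
$$

Also $\sum_i\sum_{j\in N_i}\mathbb E[X_iX_j]=\mathbb E[W^2]=1$. Hence $\mathbb E[W\varphi(W)-\varphi'(W)]$ equals

$$
\sum_i\sum_{j\in N_i}\int_0^1\Big(\mathbb E[X_iX_j\varphi'(W-\theta Y_i)]-\mathbb E[X_iX_j]\,\mathbb E[\varphi'(W)]\Big)\,d\theta .
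$$

The integrand becomes zero if both arguments of $\varphi'$ are replaced by $W-Y_{ij}$, which is independent of $(X_i,X_j)$. This moves the arguments by $Y_{ij}-\theta Y_i$ and $Y_{ij}$. Each of these is a sum of at most $2D$ of the $X_k$ with weights in $[0,1]$, so each has $L^3$ norm at most $2D\max_k\xi_k$.

By the Lipschitz bound and Hölder's inequality, the integrand is therefore at most $8D\,\xi_i\xi_j\max_k\xi_k$ in absolute value. By (4), the total is at most $8D^2\max_k\xi_k\sum_i\xi_i^2$. Now use (6) and $\xi_i\le s_3^{1/3}|G_{t-i}|/\sigma_t$. ∎

## III. MAIN RESULTS

We call the input *positively correlated* if $\mathbb E[u_iu_j]\ge0$ for all $i,j$. It has *correlation decay with constant $a\ge0$* if $|\mathbb E[u_iu_j]|\le as_2$ for all $i\ne j$.

**Theorem 1.** *Consider the system (1)–(2), with an input that satisfies (3) and is locally dependent with degree $D$. Assume one of the following:*

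- *(i) the $u_i$ are independent;*
- *(ii) the input is positively correlated, and $r_1=\dots=r_p=e^{-\alpha}$;*
- *(iii) the input has correlation decay with $a(D-1)<1$.*

*Then, for every $t\ge1$ with $\sigma_t>0$,*

$$
d_{\mathcal W}\Big(\frac{y_t}{\sigma_t},Z\Big)\le f(\alpha,t):=C\max\Big\{\sqrt\alpha,\frac1{\sqrt t}\Big\}, \tag{8}
$$

*where $C$ depends only on $n,\delta,D,s_2,s_3$ and, in case (iii), on $a$. In particular, with $n$, $\delta$ and the input fixed,*

$$
\limsup_{\alpha\to0}\,d_{\mathcal W}\Big(\frac{y_t}{\sigma_t},Z\Big)\le\frac C{\sqrt t} \tag{9}
$$

*for all sufficiently large $t$, and for all $t$ in cases (i) and (iii).*

*Proof.* Section IV-A reduces the theorem to a variance bound. Sections IV-B, IV-C and IV-D verify that bound in the three cases. ∎

From now on we write $\tau=\min\{t,1/\alpha\}$, with $\tau=t$ if $\alpha=0$. Thus $f(\alpha,t)=C/\sqrt\tau$.

**Remark 1 (comparison with [1]).** The form (1), the conditions (3) and local dependence are all used in the proof in [1].

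The function $f$ there is a sum of two quotients built from $\sum_{j\le t}j^{qd}e^{-q\alpha j}$, where $q=2,3,4$ and $d+1$ is the multiplicity of the dominant pole. For $\alpha\le1$ these sums have order $\tau^{qd+1}$, so both quotients have order $\tau^{-1/2}$. Thus (8) is the same bound up to constants.

The condition on $a$ in [1, Appendix C] depends on the filter and implies $a<1/(2M)$, where $M$ is the dependence range. Since $D-1\le2M$, it implies our condition (iii).

**Remark 2 (the limit $\alpha\to0$).** Suppose the coefficients $a_k$ converge as $\alpha\to0$. Then $y_t$ converges in $L^2$, since each $G_j$ is a polynomial in the $a_k$. The proof shows that $\sigma_t$ stays away from zero for the values of $t$ in (9), so the upper limit in (9) is a limit.

The behavior of the other poles is not specified in [1], where the constants describing them are held fixed. We express this by fixing $\delta$. In cases (i) and (iii), the limiting rate holds for every convergent family, even without a fixed $\delta$. Indeed, the limiting filter satisfies (2) with $\alpha=0$ and its own $p$ and $\delta$, so (8) applies to it directly. In case (ii), the unrestricted statement is false (Section V, Example 1).

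## IV. PROOFS

### A. Reduction to a variance bound

Separate the dominant poles from the others by setting

$$
K(z)=\prod_{k\le p}\frac1{1-r_kz},\qquad B(z)=\prod_{k>p}(1-r_kz),
$$

so that $K=BG$. By (2) and (7), $\|B\|_1\le2^n$ and $\|1/B\|_1\le\delta^{-n}$. Therefore

$$
2^{-n}\|K\|_q\le\|G\|_q\le\delta^{-n}\|K\|_q. \tag{10}
$$

**Proposition 2.** *Under (2), the ratio $\kappa:=\|K\|_\infty/\|K\|_2$ satisfies $\kappa\le p\,2^{p+2}/\sqrt\tau$.*

*Proof.* Let $L=\lfloor\tau/(2p)\rfloor$. For an integer $1\le m\le L$, write

$$
\prod_{k\le p}(1-r_k^mz^m)=\sum_{l=0}^pc_lz^{lm}.
$$

Then $c_0=1$, $|c_p|=e^{-\alpha pm}\ge e^{-1/2}>\frac12$, and $\sum_l|c_l|\le2^p$. Since $1-r_kz$ divides $1-r_k^mz^m$, multiplying this product by $K$ gives a polynomial of degree less than $pm$. That is,

$$
\sum_{l=0}^pc_lK_{i-lm}=0\qquad(i\ge pm). \tag{11}
$$

Fix $0\le j<t$, and note that $pm\le t/2$. Apply (11) with $i=j+pm$ if $j<t/2$, and with $i=j$ otherwise. Solving for $K_j$ gives

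$$
|K_j|^2\le4^{p+1}\sum_{l=1}^p|K_{j\pm lm}|^2,
$$

with the plus sign in the first case and the minus sign in the second. All the indices lie in $[0,t)$.

Now sum over $m$. For each fixed $l$ the indices $j\pm lm$ are distinct, so $L|K_j|^2\le p\,4^{p+1}\|K\|_2^2$. This also holds if $L=0$. Adding $|K_j|^2\le\|K\|_2^2$ and using $L+1>\tau/(2p)$, we get $\tau|K_j|^2\le p^24^{p+2}\|K\|_2^2$. ∎

Set $\gamma=\sqrt{s_2}$ in cases (i) and (ii), and $\gamma=\sqrt{s_2(1-a(D-1))}$ in case (iii). Set $b=2ns_3^{1/3}\delta^{-n}$. We show below that in each case

$$
\sigma_t\ge2^{-n}\gamma\|K\|_2-b\|K\|_\infty. \tag{12}
$$

This implies the theorem. If $b\kappa\le2^{-n-1}\gamma$, then $\sigma_t\ge2^{-n-1}\gamma\|K\|_2$, so Proposition 1 and (10) give

$$
d_{\mathcal W}\Big(\frac{y_t}{\sigma_t},Z\Big)\le8D^2s_3\Big(\frac{2^{n+1}}{\gamma\delta^n}\Big)^3\kappa .
$$

Otherwise, (5) bounds the distance by $2<2^{n+2}b\kappa/\gamma$. In both situations Proposition 2 yields (8).

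The first situation holds once $\tau$ exceeds a constant, and then $\sigma_t\ge2^{-n-1}\gamma$ because $K_0=1$. In cases (i) and (iii) we will see that $\sigma_t\ge\gamma\|G\|_2\ge\gamma$ for every $t$. Letting $\alpha\to0$ in (8) therefore gives (9).

### B. Independent inputs

Here $\sigma_t^2=\sum_{i=1}^tG_{t-i}^2\mathbb E[u_i^2]\ge\gamma^2\|G\|_2^2$, and (12) follows from (10). ∎

### C. Positively correlated inputs

Here $K_j=\binom{j+p-1}{p-1}e^{-\alpha j}>0$. Consider the output of the dominant part alone,

$$
v_t:=\sum_{i=1}^tK_{t-i}u_i=\sum_{k=0}^{n-p}B_ky_{t-k}.
$$

When the first sum is squared, every cross term has nonnegative expectation. Applying the triangle inequality to the second sum, we obtain

$$
\gamma\|K\|_2\le\|v_t\|_{L^2}\le2^n\max_{0\le k\le n}\sigma_{t-k}. \tag{13}
$$

It remains to compare $\sigma_{t-k}$ with $\sigma_t$. The ratio $K_j/K_{j-1}=e^{-\alpha}(1+(p-1)/j)$ is nonincreasing in $j$. Hence $(K_j)$ is unimodal, and $\|(1-z)K\|_1\le2\|K\|_\infty$. The increments of $y$ are the output of the filter $(1-z)G=(1-z)K/B$. So, for every $i\le t$,

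$$
|\sigma_i-\sigma_{i-1}|\le\|y_i-y_{i-1}\|_{L^2}\le s_3^{1/3}\|(1-z)G\|_1\le2s_3^{1/3}\delta^{-n}\|K\|_\infty. \tag{14}
$$

The maximum in (13) is thus at most $\sigma_t+b\|K\|_\infty$, which gives (12). ∎

### D. Inputs with correlation decay

Only neighbors can be correlated, so (4) gives

$$
\sigma_t^2\ge s_2\|G\|_2^2-as_2(D-1)\|G\|_2^2=\gamma^2\|G\|_2^2 .
$$

Again (12) follows from (10). This completes the proof of Theorem 1. ∎

## V. COUNTEREXAMPLES

These examples explain the hypotheses and are not used in the proof. Let $w_0,w_1,\dots$ be independent uniform random signs. By the continuity noted in Remark 2, we may compute directly at $\rho=e^{-\alpha}=1$.

*1) When other poles also reach the unit circle in case (ii).* Take $u_i=w_i+w_{i-1}$ and $G=(1-\rho z)^{-1}(1+\rho^2z)^{-2}$. The input is positively correlated, and for $0<\rho<1$ the dominant pole is $\rho$. At $\rho=1$ we have $(1+z)G=1/(1-z^2)$, so

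$$
y_t=G_{t-1}w_0+\sum_{1\le i\le t,\ t-i\text{ even}}w_i,\qquad|G_{t-1}|=\lceil t/2\rceil .
$$

The sum has variance $\lceil t/2\rceil$, so the first term dominates. Hence $y_t/\sigma_t$ converges in distribution to a random sign.

*2) When local dependence is imposed on one variable at a time.* Take $u_{2k-1}=w_k$ and $u_{2k}=w_0w_k$ for $k\ge1$, and $G=1/(1-\rho z)$. The inputs are uncorrelated, and each is independent of the family of all inputs outside its own pair. Yet at $\rho=1$,

$$
y_{2k}=(1+w_0)(w_1+\dots+w_k),
$$

which vanishes with probability at least $1/2$. Local dependence in [1] must therefore be read as a condition on sets of variables, as in Section II. The proof of the bound quoted there also uses independence between pairs of variables [11, Section 3.2].

*3) When $a(D-1)=1$.* This example is from [1]. Take $u_i=w_i+w_{i-1}$ and $G=1/(1+\rho z)$, so that $D=3$, $s_2=2$ and $a=1/2$. At $\rho=1$ we have $y_t=w_t+(-1)^{t-1}w_0$, which has no Gaussian limit. The strict inequality in (iii) therefore cannot be replaced by a weak one.

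## VI. CONCLUSIONS

Under the hypotheses of Theorem 1, the distance of the output from a Gaussian is controlled by the single ratio $\|K\|_\infty/\|K\|_2$. The recurrence (11) bounds this ratio without being solved. As a result, the constant does not depend on the angles of the dominant poles or on their separation. Our constant is exponential in the filter order, and we have not tried to optimize it.

## APPENDIX

### Filters with zeros

In [1], the moving-average part of the model is placed in the input, so $G$ has the form (1). The same proof allows a numerator in $G$ that does not cancel the dominant poles.

**Proposition 3.** *Let $K$ and $B$ be as in Section IV-A. Let $P$ be a real polynomial with $|P(1/r_k)|\ge\eta>0$ for all $k\le p$. Under the remaining hypotheses of Theorem 1, the bound (8) holds for $G=PK/B$ whenever $\sigma_t>0$, with $C$ depending also on $P$ and $\eta$.*

*Proof.* The upper bounds in (10) and (14) only gain the factor $\sum_j|P_j|$. For the lower bounds we need a substitute for $K=BG$. Consider

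$$
Q(z)=\prod_{k\le p}\Big(1-\frac{P(z)}{P(1/r_k)}\Big).
$$

Its $k$th factor is divisible by $1-r_kz$, so $V:=QK$ is a polynomial. Expanding the product shows that $Q=1-UP$ for a polynomial $U$. Therefore

$$
K=(UB)\,G+V .
$$

The degrees and absolute coefficient sums of $UB$ and $V$ are bounded by a constant $C_1=C_1(n,P,\eta)$. For $V$, this follows from $\deg V\le n\deg P$ and $|K_j|\le\binom{j+p-1}{p-1}$.

In cases (i) and (iii), the lower bound in (10) is replaced by $\|K\|_2\le C_1\|G\|_2+C_1$. In case (ii), (13) is replaced by

$$
\gamma\|K\|_2\le C_1\max_{0\le k\le C_1}\sigma_{t-k}+C_1s_3^{1/3}.
$$

Since $\|K\|_\infty\ge K_0=1$, the arguments of Sections IV-B to IV-D give

$$
\sigma_t\ge C_1^{-1}\gamma\|K\|_2-C_2\|K\|_\infty,
$$

with $C_2$ depending only on the permitted parameters. This is (12) with different constants, and the reduction in Section IV-A applies as before. ∎
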